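\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\Hy}{\mathbb H}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\title[Szeg\H{o}--Weinberger inequality for log-concave weights]{The Szeg\H{o}--Weinberger inequality\\ for all radial log-concave weights,\\ without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that, for every radial log-concave weight on Euclidean or hyperbolic space, the ball centered at the origin maximizes the first nonzero Neumann eigenvalue among all open sets of the same weighted measure. No symmetry or centering of the set is assumed. We also obtain a stability estimate and bounds for harmonic means of eigenvalues. The main tool is a monotonicity formula for the measure of translated balls, which refines Anderson's inequality.

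\medskip
\noindent{\sl Key words: Neumann eigenvalue, isoperimetric inequality, log-concave measure, Anderson's inequality}

\noindent{\sl 2020 Mathematics Subject Classification: 35P15, 49R05, 58J50}
\end{abstract}
\maketitle

\section{Introduction}

This paper deals with the sets that maximize the first nonzero Neumann eigenvalue in the presence of a radial weight.

Let $\M$ be either $\R^N$ or the hyperbolic space $\Hy^N$ of curvature $-1$, with $N\ge2$. We fix an origin $0\in\M$, and write $|x|$ for the distance from $0$ and $dx$ for the volume element. Given a radial weight $w>0$ and an open set $\Omega$, let $|\Omega|_w:=\int_\Omega w\,dx$. When $0<|\Omega|_w<|\M|_w$, we consider
\begin{equation}\label{mu1}
\mu_1(\Omega):=\inf\left\{\frac{\int_\Omega|\nabla u|^2w\,dx}{\int_\Omega u^2w\,dx}:\ u\in W^{1,2}(\Omega,w)\setminus\{0\},\ \int_\Omega u\,w\,dx=0\right\},
\end{equation}
and we denote by $\Omega^\sharp$ the ball centered at the origin with $|\Omega^\sharp|_w=|\Omega|_w$. For a bounded Lipschitz domain and a continuous weight, \eqref{mu1} is the first of the nonzero eigenvalues $\mu_1(\Omega)\le\mu_2(\Omega)\le\dots$ of
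$$
-\operatorname{div}(w\nabla u)=\mu\,w\,u\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial n}=0\ \text{ on }\partial\Omega .
$$

For $w\equiv1$ the inequality $\mu_1(\Omega)\le\mu_1(\Omega^\sharp)$ is due to Szeg\H{o} \cite{S} and Weinberger \cite{W}; see \cite{AB} for $\Hy^N$. Weighted versions were proved for the Gaussian weight in \cite{CdB}, for a class of weights modelled on $e^{|x|^2}$ in \cite{BCdB}, and for $|x|^\alpha$, $0<\alpha<N$, by Brock, Chiacchio, Croce and Mercaldo \cite{BCCM}. All three results assume that $\Omega$ is symmetric about the origin. The reason is that Weinberger's test functions must be centered at a point which depends on $\Omega$, while the weight is tied to the origin. The removal of this assumption is left as an open problem in \cite{BCCM}. It cannot be removed for every weight, as an example in \cite{BCdB} with $w=e^{|x|^2}$ shows. The question is therefore to find a natural class of weights for which it can.

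Our answer is the class of all radial log-concave weights, that is,
\begin{equation}\label{LC}
w(x)=e^{-V(|x|)},\qquad V:[0,\infty)\to\R\ \text{ convex and nondecreasing.}
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{LC}, and let $\Omega\subset\M$ be an open set with $0<|\Omega|_w<|\M|_w$. Then
\begin{equation}\label{SW}
\mu_1(\Omega)\le\mu_1(\Omega^\sharp).
\end{equation}
If equality holds, then $\Omega$ coincides, up to a null set, with a ball having the same radius as $\Omega^\sharp$. This ball is $\Omega^\sharp$ itself, unless $w$ is constant on $\Omega\cup\Omega^\sharp$.
\end{theorem}

\noindent The theorem applies, for instance, to $e^{-|x|^s}$ for every $s\ge1$. Inequality \eqref{SW} also holds for radial log-concave weights with bounded support (Remark \ref{support}). For intervals of the real line it suffices that $w$ be even and nonincreasing in $|x|$, see \cite{BCdB}, but this is false for $N\ge2$ (Remark \ref{spike}). The power weights of \cite{BCCM} are not log-concave, and we make no claim about them.

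Two recent papers are close to Theorem \ref{main}. Wang, Sun and Zhu \cite{WSZ} treat radial log-concave weights on space forms. They work with symmetric domains and require a further condition, which in $\R^N$ reads $(V'/r)'\ge0$ and excludes $e^{-|x|^s}$ for $1\le s<2$. In \cite{G} the symmetry assumption is removed for the Gaussian weight. As far as we know, this was the only nonconstant weight for which \eqref{SW} was available for all domains in dimension $N\ge2$.

As in \cite{G}, we use Weinberger's test functions around a point $a$ which need not be the center of the weight. One then has to show that the weighted integral of a certain radial function, built from the eigenfunctions of the ball, does not increase when the function is moved from $0$ to $a$. If this function were radially nonincreasing, the claim would follow from Anderson's inequality \cite{A}, $|B_r(a)|_w\le|B_r|_w$. Here $B_r(a)$ is the ball of center $a$ and radius $r$, and $B_r:=B_r(0)$. However, the required monotonicity already fails for $w=e^{-|x|}$ (Remark \ref{nonmono}). We replace it by a Pohozaev-type identity together with the following result, in which $P_w(E):=\int_{\partial E}w$ is the weighted perimeter.

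\begin{theorem}\label{mono}
Assume \eqref{LC}. For every $a\in\M$ the function
$$
r\longmapsto\frac{|B_r|_w-|B_r(a)|_w}{P_w(B_r)}
$$
is nonnegative and nondecreasing in $(0,\infty)$.
\end{theorem}

\noindent Among smooth radial weights on $\R^N$, this property characterizes \eqref{LC}, see Remark \ref{converse}. It may be compared with the log-convex case, in which centered balls are stable \cite{RCBM} and even isoperimetric \cite{Ch}. Theorem \ref{mono} is a global form of their instability under translations in the log-concave case.

The proof of Theorem \ref{main} produces a remainder term which controls both the shape and the position of $\Omega$. This gives a weighted counterpart of the estimate of Brasco and Pratelli \cite{BP}.

\begin{theorem}\label{stab}
Assume \eqref{LC}, and let $R>0$ be such that $V(R)>V(0)$. There is a constant $c=c(\M,V,R)>0$ such that
$$
\mu_1(B_R)-\mu_1(\Omega)\ge c\,|\Omega\triangle B_R|_w^2
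$$
for every open set $\Omega$ with $|\Omega|_w=|B_R|_w$.
\end{theorem}

Finally we consider harmonic means of eigenvalues, which were studied for the Gaussian weight in \cite{C}, \cite{G} and for more general weights in \cite{WSZ}. Set $S(r):=r$ if $\M=\R^N$ and $S(r):=\sinh r$ if $\M=\Hy^N$.

\begin{theorem}\label{harm}
Assume \eqref{LC}, and let $\Omega\subset\M$ be a bounded Lipschitz domain.

\noindent{\bf (i)} If $\Omega$ is symmetric about the origin, then
$\displaystyle\sum_{i=1}^N\frac1{\mu_i(\Omega)}\ge\frac N{\mu_1(\Omega^\sharp)}$.

\noindent{\bf (ii)} If $V'/S$ is nondecreasing, then
$\displaystyle\sum_{i=1}^{N-1}\frac1{\mu_i(\Omega)}\ge\frac{N-1}{\mu_1(\Omega^\sharp)}$.
\end{theorem}

\noindent Part (i) needs no condition on the weight beyond \eqref{LC}, and part (ii) needs no symmetry.

The paper is organized as follows. Section 2 collects the properties of the eigenfunctions of centered balls. Theorem \ref{mono} is proved in Section 3. Theorems \ref{main}, \ref{stab} and \ref{harm} are proved in Sections 4, 5 and 6.

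\section{Preliminaries}

Assumption \eqref{LC} is in force unless otherwise stated.

\subsection{Notation}
We put $C:=S'$, so that $(C/S)'=-1/S^2$ in both spaces, and we let $V'$ be the right derivative of $V$. The weighted area and the weighted mean curvature of the sphere $\partial B_r$ are
$$
A(r):=P_w(B_r)=|\mathbb S^{N-1}|\,S(r)^{N-1}e^{-V(r)},\qquad H:=\frac{A'}A=(N-1)\frac CS-V'.
$$
For $a\in\M$ we write $d_a(x)$ for the distance from $a$ to $x$. For $x\ne a$, we let $\omega^a(x)\in\mathbb S^{N-1}$ be the initial direction of the geodesic from $a$ to $x$, expressed in an orthonormal basis of the tangent space at $a$. In $\R^N$ this is $(x-a)/|x-a|$.

The balls $B_r$ and $B_r(a)$ have the same volume, and $w$ is radially nonincreasing. Hence
\begin{equation}\label{D}
D_a(r):=|B_r|_w-|B_r(a)|_w=\int_{B_r\triangle B_r(a)}\big|w-e^{-V(r)}\big|\,dx\ge0 .
\end{equation}

\subsection{Eigenfunctions of a centered ball}
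Fix $R>0$. Separation of variables gives $\mu_1(B_R)=\min\{\tau,\nu\}$, where $\tau$ is the first nonzero eigenvalue with a radial eigenfunction, and
\begin{equation}\label{nu}
\nu:=\min_{f\not\equiv0}\frac{\int_0^R\big(f'^2+(N-1)S^{-2}f^2\big)A\,dr}{\int_0^Rf^2A\,dr}.
\end{equation}
Let $G$ be the positive minimizer in \eqref{nu} with $G(R)=1$. The functions $G(|x|)\,\omega^0_i(x)$ solve $\Delta u-\nabla V(|x|)\cdot\nabla u+\nu u=0$ in $B_R$. This equation has bounded coefficients, so they are of class $C^1$ near the origin. Thus $G\in C^1([0,R])$, $G'$ is locally Lipschitz in $(0,R]$, and
\begin{equation}\label{ode}
G''+HG'=\Big(\frac{N-1}{S^2}-\nu\Big)G\ \text{ a.e. in }(0,R),\qquad G(0)=G'(R)=0 .
\end{equation}
The first lemma is a standard consequence of Bochner's formula, compare \cite{BK}.

\begin{lemma}\label{first}
There holds $\mu_1(B_R)=\nu$.
\end{lemma}

\begin{proof}
Let $g$ be a radial eigenfunction for $\tau$, so that $g''+Hg'=-\tau g$ and $g'(R)=0$. From $Ag'=-\tau\int_0^rAg$ we see that $g'=O(r)$ and that $g''$ is bounded. By the convexity of $V$ we have $-dH\ge(N-1)S^{-2}dr$ as measures. An integration by parts, in which the boundary terms vanish, gives
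\begin{align*}
\tau\int_0^Rg'^2A\,dr&=\int_0^R(g''+Hg')^2A\,dr=\int_0^Rg''^2A\,dr+\int_0^RH\,(Ag'^2)'\,dr\\
&\ge\int_0^R\Big(g''^2+\frac{N-1}{S^2}\,g'^2\Big)A\,dr\ge\nu\int_0^Rg'^2A\,dr .
\end{align*}
Hence $\tau\ge\nu$.
\end{proof}

We extend $G$ by setting $G(r)=1$ for $r\ge R$, and we introduce the bounded function
$$
L:=G'^2+\Big(\frac{N-1}{S^2}-\nu\Big)G^2\quad\text{in }(0,\infty).
$$
By \eqref{nu},
\begin{equation}\label{zero}
\int_{B_R}L(|x|)\,w\,dx=0 .
\end{equation}

\begin{lemma}\label{propL}
{\bf (a)} $G'>0$ in $(0,R)$, and $\nu>(N-1)/S(R)^2$.

\noindent{\bf (b)} $L>L(R)$ in $(0,R)$ and $L<L(R)$ in $(R,\infty)$. Moreover, for some $c>0$,
\begin{equation}\label{linear}
|L(r)-L(R)|\ge c\min\{|r-R|,1\}\quad\text{for all }r>0 .
\end{equation}
{\bf (c)} Almost everywhere in $(0,R)$,
\begin{equation}\label{poho}
A\,L'=2\,(AG'^2)'-2(N-1)\frac{CG^2}{S^3}\,A .
\end{equation}
\end{lemma}

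\begin{proof}
(a) The function $k:=(N-1)S^{-2}-\nu$ is strictly decreasing. We have $(AG')'=kGA$, and $AG'$ vanishes at $0$ and at $R$. Therefore $k$ changes sign at some $r_1\in(0,R)$, and $AG'$ increases in $(0,r_1)$ and decreases in $(r_1,R)$. Both claims follow.

(b) The function $\Theta:=kG^2$ is of class $C^1$ in $(0,\infty)$. By (a), it is nonnegative in $(0,r_1]$ and strictly decreasing in $[r_1,\infty)$, and $\Theta'(R)=k'(R)<0$. So the assertions hold with $\Theta$ in place of $L$. It remains to note that $L\ge\Theta$ in $(0,R)$ and $L=\Theta$ in $[R,\infty)$.

(c) By \eqref{ode},
$$
L'=2G'G''+2kGG'+k'G^2=4G'G''+2HG'^2-2(N-1)\frac{CG^2}{S^3},
$$
which is \eqref{poho}.
\end{proof}

Our test functions will be the components of Weinberger's map
$$
F^a:=G(d_a)\,\omega^a:\M\to\R^N,\qquad F^a(a):=0 .
$$
It is bounded and Lipschitz. With $G$, $G'$ and $S$ evaluated at $d_a$, we have
\begin{equation}\label{grad}
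\nabla F^a_i\cdot\nabla F^a_j=G'^2\omega^a_i\omega^a_j+\frac{G^2}{S^2}\big(\delta_{ij}-\omega^a_i\omega^a_j\big),
\qquad|\nabla F^a|^2-\nu|F^a|^2=L(d_a).
\end{equation}

\section{A monotonicity formula for translated balls}

In this section we prove Theorem \ref{mono}. We assume at first that $V$ is the restriction of a smooth, even, convex function on $\R$. Fix $r>0$ and set
$$
\beta:=V'(r)\ge0,\qquad\kappa:=(N-1)\frac{C(r)}{S(r)},
$$
so that $H(r)=\kappa-\beta$. For $g\in C^1(\M)$ and $a\in\M$ let
$$
\mathcal F_g(a):=\int_{\partial B_r(a)}g-(\kappa-\beta)\int_{B_r(a)}g\,dx .
$$
Our aim is to show that $\mathcal F_w(a)\le\mathcal F_w(0)$. We compare $w$ with the weight $\widehat w(x):=e^{-\widehat V(|x|)}$, where
$$
\widehat V(\rho):=\begin{cases}V(\rho)&\text{if }\rho\le r,\\ V(r)+\beta(\rho-r)&\text{if }\rho\ge r.\end{cases}
$$
Note that $\widehat w\in C^1(\M)$, that $0\le\widehat V'\le\beta$, and that $\mathcal F_{\widehat w}(0)=\mathcal F_w(0)$. In the next two lemmata $a\ne0$, and $\ell$ is the complete geodesic through $0$ and $a$.

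\begin{lemma}\label{replace}
There holds $\mathcal F_w(a)\le\mathcal F_{\widehat w}(a)$.
\end{lemma}

\begin{proof}
Let $g:=\widehat w-w$, which we regard also as a function of $\rho=|x|$. The function $e^{\beta\rho}g(\rho)$ vanishes for $\rho\le r$. For $\rho\ge r$ it equals $e^{\beta r-V(r)}-e^{\beta\rho-V(\rho)}$, which is nondecreasing because $V'(\rho)\ge\beta$. Hence
\begin{equation}\label{gprop}
g\ge0,\qquad g'\ge-\beta g .
\end{equation}
Let $b(x)$ be the distance from $x$ to $\ell$, let $T:=S/C$, and define
$$
X:=\frac{T(b)}{T(r)}\,\nabla b .
$$
This vector field is smooth, since it is a multiple of $\nabla b^2$ in $\R^N$ and of $\nabla\log\cosh b$ in $\Hy^N$. We have $\Delta b=(N-2)/b$ in the first case, and $\Delta b=(N-2)\coth b+\tanh b$ in the second. In both cases it follows that
$$
\operatorname{div}X=\frac{N-1}{T(r)}=\kappa .
$$
In $\overline{B_r(a)}$ we have $b\le r$, and so $|X|\le1$. Let $s$ be the distance from $0$ to the projection of $x$ onto $\ell$. Then $|x|^2=b^2+s^2$ in $\R^N$, and $\cosh|x|=\cosh b\cosh s$ in $\Hy^N$. Since $s$ is constant along the flow of $X$, we get $0\le X\cdot\nabla|x|\le1$ in $B_r(a)\setminus\{0\}$. By \eqref{gprop}, this implies $X\cdot\nabla g\ge-\beta g$ in $B_r(a)$. The divergence theorem now yields
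$$
\int_{\partial B_r(a)}g\ge\int_{\partial B_r(a)}g\,X\cdot n=\int_{B_r(a)}(\kappa g+X\cdot\nabla g)\,dx\ge(\kappa-\beta)\int_{B_r(a)}g\,dx .
$$
That is, $\mathcal F_{\widehat w}(a)-\mathcal F_w(a)=\mathcal F_g(a)\ge0$.
\end{proof}

\begin{lemma}\label{slide}
There holds $\mathcal F_{\widehat w}(a)\le\mathcal F_{\widehat w}(0)$.
\end{lemma}

\begin{proof}
Let $t\mapsto a_t$ be the unit speed parametrization of $\ell$ with $a_0=0$ and $a_{|a|}=a$, and let $t>0$. For $x\in\partial B_r(a_t)$, let $\theta(x)\in[0,\pi]$ be the angle at $a_t$ between $\dot a_t$ and the geodesic from $a_t$ to $x$. For $x\neq0$, let $\psi(x)$ be the angle between $\nabla|x|$ and the outer normal $n$. The sphere $\partial B_r(a_t)$ has mean curvature $\kappa$ and moves with normal velocity $\cos\theta$. By the first variation formulas,
\begin{equation}\label{firstvar}
\frac d{dt}\mathcal F_{\widehat w}(a_t)=\int_{\partial B_r(a_t)}\Big(\frac{\partial\widehat w}{\partial n}+\kappa\widehat w-(\kappa-\beta)\widehat w\Big)\cos\theta=\int_{\partial B_r(a_t)}Z\,\widehat w\,\cos\theta ,
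\end{equation}
where $Z(x):=\beta-\widehat V'(|x|)\cos\psi(x)$.

Let $x_+$ be a point of the sphere with $\theta:=\theta(x_+)\in(0,\pi/2)$. Let $x_-$ be its mirror image in the hyperplane through $a_t$ orthogonal to $\ell$, so that $\theta(x_-)=\pi-\theta$. Write $\rho_\pm:=|x_\pm|$ and $\psi_\pm:=\psi(x_\pm)$.

The triangles with vertices $0,a_t,x_\pm$ have two sides of lengths $t$ and $r$. The angle between these sides is $\pi-\theta$ for $x_+$ and $\theta$ for $x_-$, while the angle at $x_\pm$ is $\psi_\pm$. By the law of cosines, $\rho_+>\rho_-$. The triangle with vertex $x_+$ is obtuse at $a_t$, and therefore $\rho_+>r$ and $\psi_+<\pi/2$. By the law of sines,
$$
S(\rho_+)\sin\psi_+=S(t)\sin\theta=S(\rho_-)\sin\psi_- .
$$
Thus $\sin\psi_+\le\sin\psi_-$, and so $\cos\psi_+\ge|\cos\psi_-|$. Since $\widehat V'(\rho_+)=\beta$ and $0\le\widehat V'(\rho_-)\le\beta$, we obtain
$$
0\le Z(x_+)=\beta(1-\cos\psi_+)\le\beta(1-|\cos\psi_-|)\le Z(x_-).
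$$
We also have $\widehat w(x_+)\le\widehat w(x_-)$. The reflection preserves area and changes the sign of $\cos\theta$, so the last integral in \eqref{firstvar} is nonpositive. The lemma follows by integrating in $t$.
\end{proof}

\noindent{\sl Proof of Theorem \ref{mono}.}
The function in the statement is $D_a/A$, which is nonnegative by \eqref{D}. For smooth $V$, Lemmata \ref{replace} and \ref{slide} give
$$
\mathcal F_w(a)\le\mathcal F_{\widehat w}(a)\le\mathcal F_{\widehat w}(0)=\mathcal F_w(0).
$$
Since $D_a'(r)=P_w(B_r)-P_w(B_r(a))$, this reads $D_a'(r)\ge H(r)D_a(r)$. As $A'=HA$ and $r$ is arbitrary, $D_a/A$ is nondecreasing.

For general $V$, the even extension of $V$ to $\R$ is convex. Its convolutions with even mollifiers are smooth, even and convex, and they converge to it locally uniformly. The corresponding quotients converge pointwise to $D_a/A$, which is therefore nondecreasing.
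$\hfill\Box$

\begin{remark}\label{converse}
Let $w=e^{-V(|x|)}$ be any smooth radial weight on $\R^N$. The function $a\mapsto|B_r(a)|_w$ is smooth and radial, and its Laplacian at $0$ is $\int_{B_r}\Delta w\,dx=-V'(r)A(r)$. Hence
$$
\frac{D_a(r)}{A(r)}=\frac{|a|^2}{2N}\,V'(r)+o(|a|^2)\quad\text{as }a\to0 .
$$
The conclusion of Theorem \ref{mono} thus forces $V'$ to be nonnegative and nondecreasing.
\end{remark}

\section{The Szeg\H{o}--Weinberger inequality without symmetry}

We keep the notation of Section 2.2. For $a\in\M$ define
$$
\delta(a):=\int_{B_R}\big(L(|x|)-L(R)\big)w\,dx-\int_{B_R(a)}\big(L(d_a)-L(R)\big)w\,dx .
$$
Theorem \ref{mono} enters the proof through the following lemma.

\begin{lemma}\label{key}
For every $a\in\M$,
\begin{equation}\label{keyineq}
\delta(a)\ge2(N-1)\int_0^R\frac{CG^2}{S^3}\,D_a\,dr\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We use polar coordinates around $0$ and around $a$, and then integrate by parts. Since $L$ is bounded and $D_a(0)=0$, we get
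$$
\delta(a)=\int_0^R\big(L-L(R)\big)D_a'\,dr=-\lim_{\varepsilon\to0}\int_\varepsilon^RL'D_a\,dr .
$$
Write $D_a=A\xi$. The function $\xi$ is locally Lipschitz in $(0,\infty)$, and $\xi'\ge0$ by Theorem \ref{mono}. From \eqref{poho} and $G'(R)=0$ we obtain
\begin{align*}
-\int_\varepsilon^RL'D_a\,dr&=-2\int_\varepsilon^R(AG'^2)'\,\xi\,dr+2(N-1)\int_\varepsilon^R\frac{CG^2}{S^3}D_a\,dr\\
&=2G'(\varepsilon)^2D_a(\varepsilon)+2\int_\varepsilon^RAG'^2\xi'\,dr+2(N-1)\int_\varepsilon^R\frac{CG^2}{S^3}D_a\,dr .
\end{align*}
All three terms are nonnegative, and \eqref{keyineq} follows as $\varepsilon\to0$.
\end{proof}

We state the next step for an arbitrary density below $w$. The case of interest is $\varrho=w\chi_\Omega$.

\begin{lemma}\label{center}
Let $\varrho$ be measurable, with $0\le\varrho\le w$ and $\int_\M\varrho\,dx=|B_R|_w$. Then there is a point $a\in\M$ such that $\int_\M F^a\varrho\,dx=0$. Moreover,
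\begin{equation}\label{deficit}
\int_\M\big(\nu|F^a|^2-|\nabla F^a|^2\big)\varrho\,dx=\delta(a)+\int_\M|L(d_a)-L(R)|\,\big|\varrho-w\chi_{B_R(a)}\big|\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi(r):=\int_0^rG$, and consider
$$
\Gamma(a):=\int_\M\big(\Psi(d_a(x))-\Psi(|x|)\big)\varrho(x)\,dx .
$$
Since $0\le G\le1$, the bracket is bounded in absolute value by $|a|$. For fixed $x$, its quotient by $|a|$ tends to $1$ as $|a|\to\infty$. By dominated convergence, $\Gamma(a)/|a|\to\int\varrho\,dx>0$. Since $G(0)=0$, the function $\Gamma$ is of class $C^1$, and its gradient at $a$ is $-\int F^a\varrho\,dx$. Any minimum point $a$ of $\Gamma$ has the required property.

By \eqref{zero} and the assumption on the mass of $\varrho$,
$$
-L(R)\int_\M\varrho\,dx=\int_{B_R}\big(L(|x|)-L(R)\big)w\,dx .
$$
In view of \eqref{grad}, the left-hand side of \eqref{deficit} therefore equals
\begin{align*}
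-\int_\M L(d_a)\varrho\,dx&=\int_{B_R}\big(L(|x|)-L(R)\big)w\,dx-\int_\M\big(L(d_a)-L(R)\big)\varrho\,dx\\
&=\delta(a)+\int_\M\big(L(d_a)-L(R)\big)\big(w\chi_{B_R(a)}-\varrho\big)\,dx .
\end{align*}
By Lemma \ref{propL}(b), both factors in the last integral are nonnegative in $B_R(a)$ and nonpositive outside. This proves \eqref{deficit}.
\end{proof}

\noindent{\sl Proof of Theorem \ref{main}.}
Let $\Omega^\sharp=B_R$, and apply Lemma \ref{center} with $\varrho=w\chi_\Omega$. Each component of $F^a$ is admissible in \eqref{mu1}. Adding the $N$ resulting inequalities, we get
$$
\mu_1(\Omega)\int_\Omega|F^a|^2w\,dx\le\int_\Omega|\nabla F^a|^2w\,dx .
$$
By \eqref{deficit}, this gives
\begin{equation}\label{remainder}
\big(\nu-\mu_1(\Omega)\big)\int_\Omega|F^a|^2w\,dx\ge\delta(a)+\int_{\Omega\triangle B_R(a)}|L(d_a)-L(R)|\,w\,dx .
\end{equation}
The right-hand side is nonnegative by Lemma \ref{key}, and $\nu=\mu_1(B_R)$ by Lemma \ref{first}. This proves \eqref{SW}.

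Suppose that equality holds. By \eqref{remainder} and Lemma \ref{propL}(b), $\Omega\triangle B_R(a)$ is a null set. In particular $D_a(R)=0$. If $a\ne0$, then \eqref{D} shows that $w=e^{-V(R)}$ in $B_R(a)\setminus B_R$, whence $V(R+|a|)=V(R)$. Being convex and nondecreasing, $V$ is then constant in $[0,R+|a|]$. So $w$ is constant on $\Omega\cup\Omega^\sharp$.
$\hfill\Box$

\begin{remark}\label{support}
Suppose that $V$ is convex and nondecreasing in $[0,R_0)$, and that $w=0$ outside $B_{R_0}$. Let $\Omega\subset B_{R_0}$ and $\Omega^\sharp=B_R$, with $R<R_0$. Replacing $V$ beyond $R$ by a tangent line at $R$, we obtain a weight $\widetilde w\ge w$ which satisfies \eqref{LC} and equals $w$ in $B_R$. Lemma \ref{center} applies to the weight $\widetilde w$ and the density $\varrho=w\chi_\Omega$, and \eqref{SW} follows as above.
\end{remark}

\begin{remark}\label{nonmono}
If $L$ were nonincreasing, the inequality $\delta(a)\ge0$ would follow from $D_a\ge0$ alone. But for $w=e^{-|x|}$ in $\R^N$, and for every $R$, equation \eqref{ode} gives $G(r)=G'(0)\big(r+\frac{r^2}{N+1}+O(r^3)\big)$. Hence $L(r)=G'(0)^2\big(N+2r+O(r^2)\big)$, and $L$ increases near the origin.
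\end{remark}

\begin{remark}\label{spike}
Theorem \ref{main} fails for general nonincreasing weights. In $\R^N$, take $w=1+\varepsilon^{-N}\chi_{B_\varepsilon}$. Let $u$ equal $1$ in $B_\varepsilon$, vanish outside $B_{\sqrt\varepsilon}$, and be affine in $\log|x|$ in between. As $\varepsilon\to0$ the weighted Dirichlet integral of $u$ tends to $0$, while its weighted variance on $B_1$ does not. So $\mu_1(B_1)\to0$. On the other hand, a ball of radius $2^{1/N}$ disjoint from $B_\varepsilon$ has the same weighted measure as $B_1$, and its eigenvalue does not depend on $\varepsilon$.
\end{remark}

\section{Stability of the centered ball}

In this section $c$ denotes positive constants which depend only on $\M$, $V$ and $R$. We will use an elementary estimate. Let $m$ be either of the measures $dx$ and $w\,dx$. If $p\in\M$, $0<r\le R$ and $m(E)\le2m(B_R)$, then
\begin{equation}\label{shell}
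\int_E\min\{|d_p-r|,1\}\,dm\ge c\,m(E)^2 .
\end{equation}
Indeed, there is $\Lambda\ge m(B_R)$, independent of $p$ and $r$, such that the shell $\{|d_p-r|<\varepsilon\}$ has measure at most $\Lambda\varepsilon$ for all $\varepsilon\le1$. For $\varepsilon=m(E)/(2\Lambda)$, at least half of $E$ lies outside this shell.

\medskip
\noindent{\sl Proof of Theorem \ref{stab}.}
We estimate the two terms on the right-hand side of \eqref{remainder}. By \eqref{linear} and \eqref{shell},
\begin{equation}\label{st1}
\int_{\Omega\triangle B_R(a)}|L(d_a)-L(R)|\,w\,dx\ge c\,|\Omega\triangle B_R(a)|_w^2 .
\end{equation}
Next, choose $r_0\in[R/2,R)$ with $V(r_0)>V(0)$, so that $V'(r_0)>0$. For $r\in[r_0,R]$ and $|x|\ge r$, convexity gives
$$
e^{-V(r)}-w(x)\ge e^{-V(R)}\big(1-e^{-V'(r_0)(|x|-r)}\big)\ge c\min\{|x|-r,1\}.
$$
Let $E_r:=B_r(a)\setminus B_r$. By \eqref{D} and \eqref{shell}, we have $D_a(r)\ge c\vol(E_r)^2$.

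The set $B_r\cap B_r(a)$, if it is not empty, consists of two congruent caps. Hence, for $a\neq0$, $\vol(E_r)$ is the volume of the part of $B_r$ lying between the two hyperplanes orthogonal to the geodesic through $0$ and $a$ at distance $|a|/2$ from $0$. It is therefore comparable to $\min\{|a|,1\}$, uniformly for $r\in[R/2,R]$. Lemma \ref{key} now yields
\begin{equation}\label{st2}
\delta(a)\ge c\int_{r_0}^RD_a\,dr\ge c\vol(E_R)^2\ge c\,|B_R\triangle B_R(a)|_w^2 .
\end{equation}
Finally, $\int_\Omega|F^a|^2w\,dx\le|B_R|_w$. The theorem follows from \eqref{remainder}, \eqref{st1}, \eqref{st2} and the triangle inequality.
$\hfill\Box$

\section{Harmonic means of the first eigenvalues}

Let $\Omega$ be a bounded Lipschitz domain with $\Omega^\sharp=B_R$, and let $a$ be a point such that $\int_\Omega F^aw\,dx=0$. Consider the matrices
$$
K_{ij}:=\int_\Omega\nabla F^a_i\cdot\nabla F^a_j\,w\,dx,\qquad M_{ij}:=\int_\Omega F^a_iF^a_j\,w\,dx .
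$$
They are positive definite, since a nontrivial linear combination of the $F^a_i$ has zero mean and vanishes only on a hyperplane. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $Q:=K^{-1/2}MK^{-1/2}$. By the min-max principle,
\begin{equation}\label{ritz}
\lambda_i\le\frac1{\mu_i(\Omega)},\qquad i=1,\dots,N .
\end{equation}
For part (i) we compare $K$ with $M$ and conclude by convexity. This scheme comes from the recent work on harmonic means of Neumann eigenvalues, see \cite{C}, \cite{WSZ} and the references therein. Our point is that it requires no monotonicity of $G/S$. For part (ii) we combine Lemma \ref{key} with the argument of Xia and Wang \cite{XW}.

\medskip
\noindent{\sl Proof of Theorem \ref{harm}.}
(i) By symmetry we may take $a=0$. Write $\omega=\omega^0$, $\sigma:=S(R)^{-2}$, $t:=\tr M$ and $t_0:=\int_{B_R}G^2w\,dx$. The function $1-G^2$ is nonnegative and vanishes outside $B_R$, so that $t\ge t_0$. By \eqref{grad},
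$$
K-\sigma(tI-M)=\int_\Omega\Big[G'^2\,\omega\otimes\omega+G^2\big(S^{-2}-\sigma\big)(I-\omega\otimes\omega)\Big]w\,dx .
$$
The matrix in brackets is positive semidefinite in $B_R$ and negative semidefinite outside. Hence the integral is at most the corresponding integral over $B_R$, which equals $\frac{t_0}N\big(\nu-(N-1)\sigma\big)I$. Since $\nu>(N-1)\sigma$ by Lemma \ref{propL}(a), we may replace $t_0$ by $t$, and we get
$$
K\le\frac tN(\nu+\sigma)I-\sigma M .
$$
Let $m_1,\dots,m_N$ be the eigenvalues of $M$, whose mean is $t/N$. By Jensen's inequality,
$$
\sum_{i=1}^N\lambda_i=\tr(K^{-1}M)\ge\sum_{i=1}^N\frac{m_i}{\frac tN(\nu+\sigma)-\sigma m_i}\ge\frac N\nu .
$$
Together with \eqref{ritz} and Lemma \ref{first}, this proves (i).

(ii) We first show that $G'\le G/S$. Let $z:=SG'-G$ and $E:=A/(1+C)$. In both spaces $E'/E=H-(C-1)/S$. Using \eqref{ode}, we find in $(0,R)$
$$
(Ez)'=ESG\,\eta,\qquad\eta:=\frac{V'}S-(N-2)\frac{C-1}{S^2}-\nu .
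$$
The quotient $(C-1)/S^2$ equals $0$ in $\R^N$ and $1/(1+C)$ in $\Hy^N$, so $\eta$ is nondecreasing. Thus $(Ez)'$ can only change sign from negative to positive, and $Ez$ attains its maximum over $[0,R]$ at an endpoint. It vanishes at $0$ and is negative at $R$, and therefore $z\le0$. For $r\ge R$ the claim is trivial.

Now let $a$ be given by Lemma \ref{center} with $\varrho=w\chi_\Omega$. By \eqref{deficit} and Lemma \ref{key}, we have $\tr K\le\nu\tr M$. By \eqref{grad} and $0\le G'\le G/S$,
$$
K\le\Big(\int_\Omega\frac{G(d_a)^2}{S(d_a)^2}\,w\,dx\Big)I\le\frac{\tr K}{N-1}\,I .
$$
In an orthonormal eigenbasis of $Q$, the diagonal entries $K_{ii}$ therefore lie between $0$ and $\tr K/(N-1)$, and their sum is $\tr K$. Consequently,
$$
\tr M=\tr(QK)=\sum_{i=1}^N\lambda_iK_{ii}\le\frac{\tr K}{N-1}\sum_{i=1}^{N-1}\lambda_i\le\frac{\nu\tr M}{N-1}\sum_{i=1}^{N-1}\lambda_i .
$$
Together with \eqref{ritz} and Lemma \ref{first}, this proves (ii).
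$\hfill\Box$

\end{document}
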